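# Global decay of synchrony-induced oscillations in a neural field model: the sharp order of the coupling threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring of quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity and instantaneous synapses obeys an exact neural field model. For even connectivity kernels, the oscillatory modes of its homogeneous state share one decay rate, and linear stability can be lost only through a real eigenvalue. We determine, up to a constant factor, the coupling strength below which perturbations of any size are guaranteed to decay. Let $\bar\eta$ and $\Delta$ be the center and half-width of the distribution of currents. We prove that every solution returns to the homogeneous state if the kernel is even and its mean absolute value is at most $\sqrt\Delta/5$, whatever the value of $\bar\eta$. Conversely, for all sufficiently large $\bar\eta/\Delta$, we construct an even, balanced kernel of size $O(\sqrt\Delta)$ for which every linear mode is damped, yet an open set of initial states oscillates forever. Over the class of even, balanced kernels, the threshold for global decay is of order $\sqrt{\Delta+\max(-\bar\eta,0)}$ for all $\bar\eta$ and $\Delta>0$. Its ratio to the Turing threshold tends to zero as $\bar\eta/\Delta\to\infty$.

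## I. Introduction

Classical neural field models [1] describe cortical tissue by a firing rate alone, and so leave out spike synchrony. For QIF neurons with Lorentzian heterogeneity, the Ott–Antonsen theory [2] gives exact macroscopic equations that retain it [3,4].

Esnaola-Acebes, Roxin, Avitabile and Montbrió [5] used such a neural field model (QIF-NFM) to study a ring with instantaneous, distance-dependent coupling. They showed that small perturbations of the spatially homogeneous state (SHS) ring down as standing waves. The connectivity sets the frequencies of these waves but has no further effect on their damping. For balanced coupling, the SHS remains linearly stable up to a Turing bifurcation.

Does this decay extend to large perturbations? For a single population, oscillations cannot persist under instantaneous coupling [4,6], as a Dulac function shows (see, e.g., [7]). That argument is confined to the plane. For weak coupling, first-order averaging gives a Kuramoto model with phase lag $\pm\pi/2$, in which a single population cannot synchronize either [8]. On the ring, persistent oscillations have been studied in models with an added ingredient: forcing or unequal populations [9], synaptic kinetics [10], asymmetric kernels or pulses of finite width [11], and gap junctions or delays [12]. We know of no global stability criterion for the model of Ref. [5].

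Here we find the order of the largest coupling strength that guarantees global decay. For $\bar\eta\gg\Delta$ there are two natural candidates: the damping rate, of order $\Delta/\sqrt{\bar\eta}$, and the Turing threshold, of order $\sqrt{\bar\eta}$. The answer is their geometric mean, $\sqrt\Delta$. The lower bound comes from an explicit Lyapunov functional. The upper bound comes from a stable oscillation, sustained by an interaction of second order in the coupling that the Kuramoto approximation discards.

Several of the tools are borrowed. The leading term of our functional is a continuum analogue of the Watanabe–Strogatz function [13], and we correct it in the manner of normal form methods [14]. The example uses higher-order averaging [15]; second-order phase reductions are known to produce nonpairwise interactions [16]. Its mechanism resembles the explosive wave instabilities of plasma physics [17].

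## II. The QIF neural field model and its modes of oscillation

We measure time in units of the membrane time constant. The effective QIF-NFM of Ref. [5], for the firing rate $R(\phi,t)$ and the mean voltage $V(\phi,t)$, is

$$
\partial_tR=\frac\Delta\pi+2RV,\qquad 
\partial_tV=V^2+\bar\eta-\pi^2R^2+J*R+P(\phi,t). \tag{1}
$$

Here $\Delta>0$, $P$ is an external input, and

$$
\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\phi,\qquad (J*f)(\phi)=\langle J(\phi-\cdot)f\rangle .
$$

Kernels, inputs and initial data are continuous, and $R>0$ initially. Unless stated otherwise the kernel is even, $J=J_0+2\sum_{K\ge1}J_K\cos K\phi$. It is *balanced* if $J_0=0$. We measure its strength by $\|J\|=\langle|J|\rangle$, and write $\|\cdot\|_\infty$ for the maximum norm.

The full model of Ref. [5] has an excitatory and an inhibitory copy of Eqs. (1). In both, $J*R$ is replaced by $J^e*R^e-J^i*R^i$. Its solutions with equal populations obey Eqs. (1) with $J=J^e-J^i$.

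Given an SHS $(R_*,V_*)$, that is, a constant solution with $P=0$, put

$$
\omega=2\pi R_*,\qquad \gamma=-2V_*,\qquad\text{so that}\quad \gamma\omega=2\Delta .
$$

The eigenvalues for wavenumber $K$ are [5]

$$
\lambda_{K\pm}=-\gamma\pm\sqrt{\omega J_K/\pi-\omega^2}. \tag{2}
$$

A mode with $J_K<\pi\omega$ oscillates and decays at rate $\gamma$. Instability requires $J_K>J^T=\pi(\omega^2+\gamma^2)/\omega$.

For balanced kernels the SHS is unique, and $\gamma^2=2(\sqrt{\bar\eta^2+\Delta^2}-\bar\eta)$. Hence $\gamma\sim\Delta/\sqrt{\bar\eta}$ and $J^T\sim2\pi\sqrt{\bar\eta}$ as $\bar\eta/\Delta\to\infty$.

## III. Global stability of the spatially homogeneous state

### A. Decay of arbitrary perturbations

**Theorem 1.** *Let $J$ be even, and suppose that an SHS satisfies*

$$
\|J\|\le\tfrac15\max\{\sqrt\Delta,\gamma\}. \tag{3}
$$

*If $\int_0^\infty\|P\|_\infty\,dt<\infty$, then every solution of Eqs. (1) exists for all $t\ge0$ and converges to this SHS, uniformly in $\phi$. The same holds for the full model without input whenever $J=J^e-J^i$ satisfies (3), however large $J^e$ and $J^i$ are.*

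The proof is in Appendices A and B. To see where $\sqrt\Delta$ comes from, let $w=\pi R+iV$ and map the half-plane $R>0$ onto the unit disk by

$$
z=\frac{\bar w-\bar w_*}{\bar w+w_*}.
$$

With an overdot for the derivative with respect to $\omega t$, Eqs. (1) become

$$
\dot z=iz-gz(1-z)-is(1-z)^2,\qquad s=\mathcal Ky+P/\omega^2, \tag{4}
$$

where

$$
y=\frac R{R_*}-1=\sum_{n\ge1}(z^n+\bar z^n),\qquad g=\frac\gamma\omega,\qquad \mathcal Kf=\frac{J*f}{2\pi\omega}.
$$

The function $H=-\log(1-|z|^2)$ measures the local distance from the SHS. Since $2\operatorname{Re}(1-z)\ge1-|z|^2$,

$$
\dot H=-2g|z|^2\,\frac{\operatorname{Re}(1-z)}{1-|z|^2}-2s\operatorname{Im}z\;\le\;-g|z|^2-2s\operatorname{Im}z. \tag{5}
$$

Averaged over the ring and over one rotation of $z$, the coupling term equals $2\operatorname{Im}\langle\bar z\mathcal Kz\rangle$, which vanishes for even kernels. A bounded correction to $\langle H\rangle$ therefore removes this term. What remains is quadratic in $k=\|J\|/(2\pi\omega)$, and it competes with the damping through the ratio

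$$
\frac{k^2}{g}=\frac{\|J\|^2}{8\pi^2\Delta}. \tag{6}
$$

The main difficulty is that $y$ is unbounded on the disk: the firing rate is very large during a synchronous volley. A second correction controls these volleys.

### B. Self-sustained oscillations at weak coupling

The second-order terms cannot be removed in their turn, because they can sustain an oscillation.

**Theorem 2.** *There are absolute constants $C,\eta_0,\rho>0$ with the following property. Whenever $\bar\eta\ge\eta_0\Delta$, there is an even, balanced kernel with*

$$
\|J\|_\infty\le C\sqrt\Delta,\qquad J_K=0\ \text{ unless }\ K\in\{1,2,3,10,13,20,23\},
$$

*for which Eqs. (1) with $P=0$ behave as follows.*

*(a) Every eigenvalue (2) of the SHS is nonreal and has real part $-\gamma$.*

*(b) A nonempty set of initial data, open in the maximum norm, gives solutions that oscillate forever. For each such solution and each $t_0\ge0$ there are phases $\alpha_K$ such that*

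$$
\Bigg|\frac{R(\phi,t)-R_*}{2\rho R_*}-\sum_{K\in\{1,-10,23\}}\cos(\omega t+K\phi+\alpha_K)\Bigg|\le\frac1{10} \tag{7}
$$

*for all $\phi$ and all $t\in[t_0,t_0+2\pi/\omega]$.*

The relative amplitude $\rho$ does not depend on $\bar\eta$ or $\Delta$. At fixed $\bar\eta>0$, the coupling therefore tends to zero with $\Delta$ while the oscillation keeps its size.

The three waves in (7) are in spatial resonance, since $1+1+1=23-10-10$. The firing rate contains their second and third temporal harmonics, and the main part of the kernel transmits these while blocking the fundamental. Each neuron mixes the two harmonics back to the fundamental frequency. With suitable signs of the $J_K$, this feeds all three waves at once. A frequency detuning that depends on the amplitude then stops the growth. Appendix C constructs the state, and Appendix D proves that it is stable against all small perturbations.

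### C. The global stability boundary

Let $J^G(\bar\eta,\Delta)$ be the infimum of $\|J\|$ over even, balanced kernels for which some solution of Eqs. (1), with $P=0$, fails to converge to the SHS.

**Corollary.** *There is an absolute constant $C$ such that, for all real $\bar\eta$ and all $\Delta>0$,*

$$
\tfrac15\sqrt{\Delta+\max(-\bar\eta,0)}\;\le\;J^G\;\le\;C\sqrt{\Delta+\max(-\bar\eta,0)}. \tag{8}
$$

*Proof.* The lower bound follows from Theorem 1, because $\gamma^2\ge\Delta+|\bar\eta|$ when $\bar\eta\le0$. For $\bar\eta\ge\eta_0\Delta$, the upper bound follows from Theorem 2.

For $\bar\eta<\eta_0\Delta$ a stationary bump suffices. The stationary rate at input $I$ is the increasing function $\Phi(I)=\pi^{-1}\operatorname{Re}\sqrt{I+i\Delta}$. Let $\beta=(\bar\eta^2+\Delta^2)^{1/4}$ and $R=\Phi(\bar\eta+8\beta^2\cos\phi)$. The difference $R(\phi)-R(\pi-\phi)$ is nonnegative on $[0,\pi/2]$, and at least $(\sqrt3-1)\beta/\pi$ on $[0,\pi/3]$. Hence

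$$
\langle R\cos\phi\rangle\ge\frac{\sqrt3(\sqrt3-1)}{2\pi^2}\,\beta>\frac\beta{16}.
$$

This profile, with $V=-\Delta/(2\pi R)$, is stationary for $J=2J_1\cos\phi$ with $J_1=4\beta^2/\langle R\cos\phi\rangle<64\beta$. Finally, $\beta^2\le(1+\eta_0)(\Delta+\max(-\bar\eta,0))$ in this range. ∎

Evenness is essential for the scale $\sqrt\Delta$. Appendix B shows that $\|J\|\le\gamma/5$ gives global decay for any kernel, even or not. On the other hand, the kernel $2J_s\sin\phi$ has the eigenvalues (2) with $J_1$ replaced by $\pm iJ_s$. These are unstable when $J_s>2\pi\gamma\sqrt{1+g^2}$. For $\bar\eta\ge0$ we have $g\le1$, so an odd kernel of strength $12\gamma$ already destabilizes the SHS.

## IV. Conclusions

For $\bar\eta\gg\Delta$ and balanced kernels, the QIF-NFM has three well-separated coupling scales:

| Property of the SHS | Guaranteed up to $\Vert J\Vert$ of order |
|---|---|
| Global stability, arbitrary kernels | $\Delta/\sqrt{\bar\eta}$ |
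| Global stability, even kernels | $\sqrt\Delta$ |
| Linear stability, even kernels [5] | $\sqrt{\bar\eta}$ |

None of these orders can be raised. The decay found in Ref. [5] thus extends to all perturbations for couplings far larger than the damping rate, but no fixed fraction of the Turing threshold guarantees it.

These results concern the field equations, not finite networks. The constant $1/5$ is not optimized, and we have not evaluated $C$ or $\eta_0$. Since (8) is a statement about the worst kernel, it does not decide global stability for the stronger, three-harmonic kernels simulated in Ref. [5]. It would be interesting to know whether restricted families, such as pure cosine kernels, have a threshold of larger order.

## Appendix A: A priori bounds and reduction to the effective model

Write $w=x+iV$ with $x=\pi R$. Each population obeys

$$
\partial_tw=i(I-i\Delta-w^2),
$$

where $I$ is its total input, including $\bar\eta$. For the effective model this reads

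$$
\partial_tw=i(w_*^2-w^2+\sigma),\qquad \sigma=J*(R-R_*)+P,\qquad w_*=\tfrac12(\omega-i\gamma). \tag{A1}
$$

Equation (4) follows from (A1) by substituting

$$
w-w_*=\frac{\omega\bar z}{1-\bar z},\qquad w+w_*=\frac{\omega}{1-\bar z}-i\gamma .
$$

### Global existence

The equations are locally well posed in the space of continuous functions, and they preserve $x>0$. For any $\beta>0$,

$$
\partial_t\arg(w+\beta)=\beta-x+\operatorname{Re}\frac{I-i\Delta-\beta^2}{w+\beta}\le\beta-x+\frac{|I|+\Delta}\beta .
$$

Let $m(T)$ be the supremum of $\int_0^Tx\,dt$ over positions and populations. Then $\int_0^T|I|\,dt\le C(1+T+m(T))$, with $C$ independent of $\beta$. Integrating the last inequality with $\beta$ large gives

$$
m(T)\le C'(1+T). \tag{A2}
$$

The function $Q=(1+|w|^2)/x$ has compact sublevel sets in the half-plane, and

$$
\partial_tQ=2\Delta+\frac{2(I-1)V}x-\frac{\Delta Q}x\le2\Delta+|I-1|\,Q .
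$$

By (A2) and Gronwall's inequality, $Q$ is bounded on bounded time intervals, uniformly in $\phi$. Solutions are therefore global.

### The two populations merge

In the full model without external input, both populations receive the same $I$. Put $d=|w^e-w^i|^2/(x^ex^i)$. Direct differentiation gives

$$
\partial_td=-\Delta\Big(\frac1{x^e}+\frac1{x^i}\Big)d .
$$

A similar identity underlies the attraction to the Ott–Antonsen manifold in Ref. [18].

By the Cauchy–Schwarz inequality, $\int_0^Tdt/x\ge T^2/m(T)$. Hence $d\le Ce^{-2\nu t}$ uniformly in $\phi$, for some $\nu>0$. It follows that $|R^e-R^i|\le Ce^{-\nu t}(R^e+R^i)$.

The excitatory population solves Eqs. (1) with $J=J^e-J^i$ and $P=J^i*(R^e-R^i)$. The bound $\|P\|_\infty\le\|J^i\|_\infty\langle|R^e-R^i|\rangle$ and (A2) show that $\|P\|_\infty$ is integrable in time. Theorem 1 for the effective model then gives $w^e\to w_*$, and $d\to0$ gives $w^i\to w_*$.

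## Appendix B: Lyapunov analysis of the spatially homogeneous state

It suffices to show that

$$
\int_t^{t+1}\langle|y|\rangle\,dt'\to0\qquad(t\to\infty). \tag{B1}
$$

Indeed, $J$ is bounded, so (B1) gives $\int_t^{t+1}\|s\|_\infty\,dt'\to0$. Fix $h>0$ and put $c=g(1-e^{-h})$. For all sufficiently late $t_1\le t_2$, in the time of Eq. (4),

$$
2\int_{t_1}^{t_2}\|s\|_\infty\,dt\le h+\tfrac c2(t_2-t_1).
$$

If $H(\phi,\cdot)\ge h$ on such an interval, then (5) gives $H(t_2)\le H(t_1)+h-\frac c2(t_2-t_1)$. So $H$ enters $[0,h]$ within a time that is uniform in $\phi$, and never exceeds $2h$ afterwards. As $h$ is arbitrary, $z\to0$ uniformly.

We prove (B1) in two cases, which together cover (3).

### The case $\|J\|\le\gamma/5$

Here $J$ need not be even. Let $\beta=|w_*|\ge\gamma/2$, and define

$$
\zeta=\frac{w-w_*}{w+w_*},\qquad \vartheta=2\arctan|\zeta|,\qquad D=\frac{2|\zeta|}{1+|\zeta|^2}=\frac{|w^2-w_*^2|}{|w|^2+\beta^2}.
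$$

By (A1), $\partial_t\zeta=-2iw_*\zeta+i\sigma(1-\zeta)^2/(2w_*)$. Hence, for almost every $t$,

$$
\partial_t\vartheta\le-\gamma D+2|\sigma|/\beta. \tag{B2}
$$

We claim that

$$
|x-x_*|+\operatorname{Re}\frac{w_*^2-w^2}{w+\beta}\le5\beta D. \tag{B3}
$$

Suppose first that $|w|\le2\beta$, and let $r=(|w|^2+\beta^2)^{1/2}\le\sqrt5\,\beta$. We have $|x-x_*|\le\min|w\pm w_*|$, $\max|w\pm w_*|\ge r$ and $|w+\beta|\ge r$. Each term on the left of (B3) is therefore at most $rD$.

If $|w|\ge2\beta$, then $D\ge3/5$, and the left side equals

$$
|x-x_*|-x+\beta+\operatorname{Re}\frac{w_*^2-\beta^2}{w+\beta}\le3\beta .
$$

This proves (B3).

Now $\partial_t\arg(w+\beta)=\operatorname{Re}[(w_*^2-w^2+\sigma)/(w+\beta)]$. Combining this with (B2) and (B3),

$$
\pi|R-R_*|\le-\partial_t\Big[\arg(w+\beta)+\frac{5\beta}\gamma\vartheta\Big]+\frac{12}\gamma|\sigma| .
$$

The bracket is bounded, and $\langle|\sigma|\rangle\le\frac\gamma5\langle|R-R_*|\rangle+\|P\|_\infty$. Since $12/5<\pi$, integration gives $\int_0^\infty\langle|R-R_*|\rangle\,dt<\infty$, and (B1) follows.

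### The case $\gamma<\sqrt\Delta$ and $\|J\|\le\sqrt\Delta/5$

Since $g=\gamma^2/(2\Delta)$, Eq. (6) gives

$$
g<\frac12,\qquad k^2\le\frac g{200\pi^2},\qquad k<\frac1{60}. \tag{B4}
$$

Take $P=0$ for the moment, and write Eq. (4) as

$$
\dot z=iz-(1-z)\psi,\qquad\psi=gz+is(1-z),\qquad|\psi|\le g|z|+2|s| .
$$

**Control of synchronous volleys.** Define

$$
Y=2\operatorname{Re}\frac{z^2}{1-z}+3|z|^2=|z|^2\,\frac{4(\cos\arg z-|z|)^2+1-|z|^2}{|1-z|^2}\ge0 .
$$

We have $y=2\operatorname{Re}z+Y-3|z|^2$ and $1+y\ge(1-|z|)/(1+|z|)$. Together these give

$$
|y|\le2|z|+Y. \tag{B5}
$$

Put $N=\langle|z|^2\rangle$ and $M=2N+\langle Y\rangle$. Let $|\mathcal K|$ be convolution with $|J|/(2\pi\omega)$. Young's inequality, (B5) and $|z|<1$ give

$$
\langle|s||z|\rangle\le kM,\qquad\big\langle|s|\;|\mathcal K||z|\big\rangle\le k^2M. \tag{B6}
$$

The bounded function $\Gamma=-2\operatorname{Im}[z+\log(1-z)]$ satisfies

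$$
\dot\Gamma=Y-3|z|^2-2\operatorname{Im}(z\psi).
$$

Hence $Y\le\dot\Gamma+4|z|^2+4|s||z|$. Averaging over the ring and using (B4) and (B6),

$$
\tfrac{14}{15}M\le(1-4k)M\le\langle\dot\Gamma\rangle+6N. \tag{B7}
$$

**Removal of the first-order term.** Let $q=q_1(z)+q_2(\bar z)$, where

$$
q_1(z)=-\sum_{n\ge2}\frac{z^n}{n-1},\qquad q_2(z)=\sum_{n\ge1}\frac{z^n}{n+1}.
$$

Comparing coefficients gives

$$
q=2i\arg(1-z)+z-\sum_{n\ge2}\frac{z^n}{n(n-1)}-\sum_{n\ge1}\frac{\bar z^n}{n(n+1)},
$$

$$
(1-z)q_1'=-2z+\sum_{n\ge2}\frac{z^n}{n(n-1)},\qquad(1-z)q_2'=\sum_{n\ge0}\frac{z^n}{(n+1)(n+2)} .
$$

Since $|\arg(1-z)|\le\arcsin|z|$, it follows that

$$
|q|\le(\pi+3)|z|,\qquad|(1-z)q_1'|\le3,\qquad|(1-z)q_2'|\le1 .
$$

Differentiating the series for $q$ term by term then gives

$$
\dot q=iq-i(y-z)+e,\qquad|e|\le4|\psi| .
$$

Because $J$ is even, $\mathcal K$ is symmetric and $\langle\bar z\mathcal Kz\rangle$ is real. Therefore

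$$
\operatorname{Re}\langle\bar z\mathcal Kq\rangle^{\displaystyle\cdot}=-\langle s\operatorname{Im}z\rangle+\operatorname{Re}\big\langle e\,\mathcal K\bar z-\overline{(1-z)\psi}\,\mathcal Kq\big\rangle .
$$

Let $\mathcal E=\langle H\rangle-2\operatorname{Re}\langle\bar z\mathcal Kq\rangle$. The terms in $s\operatorname{Im}z$ cancel between this identity and (5). Since $2[4+2(\pi+3)]<33$, the bounds (B6) give

$$
\dot{\mathcal E}\le-gN+33\big\langle|\psi|\;|\mathcal K||z|\big\rangle\le-g(1-33k)N+66k^2M. \tag{B8}
$$

**The Lyapunov functional.** Set

$$
\mathcal F=\langle H\rangle-2\operatorname{Re}\langle\bar z\mathcal Kq\rangle-71k^2\langle\Gamma\rangle .
$$

Equations (B4), (B7) and (B8) yield

$$
\dot{\mathcal F}\le-\Big(1-\frac{33}{60}-\frac{426}{200\pi^2}\Big)gN\le-\frac g5N. \tag{B9}
$$

An input $P$ adds at most a constant times $\|P\|_\infty$ to the right sides of (B7) and (B9), and this is integrable.

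The functional $\mathcal F$ is bounded below, because $H\ge0$ and its other terms are bounded. So $\int_0^\infty N\,dt<\infty$, and (B7) then gives $\int_0^\infty M\,dt<\infty$. By (B5), $\langle|y|\rangle\le2\sqrt N+M$. This proves (B1), and with it Theorem 1. ∎

## Appendix C: Amplitude equation for the self-sustained state

We use four parameters and choose them in this order: $\Lambda$ large, $\kappa$ small, $\rho$ small, $\epsilon$ small. Constants may depend on parameters chosen earlier, unless they are called absolute. Write $e_K=e^{iK\phi}$.

### The kernel

In Eq. (4) take $P=0$ and

$$
g=\epsilon^2\rho^4,\qquad\mathcal K=\epsilon\mathcal L+g\mathcal M,\qquad\mathcal L=\kappa\mathcal L_2+\kappa^{-1}\mathcal L_3. \tag{C1}
$$

The three operators are even convolutions, with the following nonzero Fourier multipliers:

- $\mathcal L_2$ has $2,-3,-6$ at $|K|=2,13,20$, respectively.
- $\mathcal L_3$ has $-1$ at $|K|=3$.
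- $\mathcal M$ has real multipliers $m=(m_1,m_{10},m_{23})$ at $|K|=1,10,23$.

We will choose $m$ close to

$$
m_1^0=-\Lambda-\sqrt3+\tfrac23,\qquad m_{10}^0=m_{23}^0=-\Lambda-6+\sqrt3 .
$$

If $\ell_K$ denotes the multiplier of $\mathcal L$, the kernel in the original units is

$$
J_K=\frac{2\pi\sqrt{2\Delta}}{\rho^2}\,\ell_K+2\pi\gamma\,m_K .
$$

Once $\Lambda,\kappa,\rho$ are fixed, $\epsilon$ is determined by $\bar\eta/\Delta$ and tends to zero as $\bar\eta/\Delta\to\infty$. In that limit $\|J\|_\infty=O(\sqrt\Delta)$ and $J_K/\omega\to0$. This gives the size bound and part (a) of Theorem 2.

Let $X$ be the space of continuous complex functions on the ring, viewed as a real Banach space with the maximum norm. It is the direct sum of the eleven subspaces

$$
X_j=\{u:\ u(\phi+2\pi/11)=e^{2\pi ij/11}u(\phi)\},\qquad j\bmod11 .
$$

Products add the indices, and conjugation changes their sign. The modes $e_{23},e_1,e_{-10}$ lie in $X_1$, and $e_{-20},e_2,e_{13}$ lie in $X_2$. Thus $\mathcal L$ vanishes on $X_j$ unless $j=\pm2,\pm3$.

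### Averaging

Equation (4) now has the form $\dot z=iz+\epsilon f(z)+\epsilon^2\tilde f(z)$, with

$$
f=-i(1-z)^2\mathcal Ly,\qquad\tilde f=-\rho^4[z(1-z)+i(1-z)^2\mathcal My].
$$

Both fields are real analytic on the unit ball of $X$, with bounded derivatives on smaller balls.

For any such field $v$, define $v_n$ by $e^{-i\theta}v(e^{i\theta}u)=\sum_nv_n(u)e^{in\theta}$. The equation $h'(u)[iu]-ih(u)=v-v_0$ has the solution

$$
h=\sum_{n\ne0}\frac{v_n}{in}=\frac1{2\pi}\int_0^{2\pi}(\theta-\pi)\,e^{-i\theta}v(e^{i\theta}u)\,d\theta,
$$

which is as smooth as $v$. We use this at three successive orders. The result is a change of variables $z=u+\epsilon h_1+\epsilon^2h_2+\epsilon^3h_3$ on $\|u\|_\infty<1/2$ such that

$$
\dot u=iu+\epsilon F_1(u)+\epsilon^2F_2(u)+\epsilon^3F_3(u)+O(\epsilon^4). \tag{C2}
$$

Each $F_n$ commutes with translations of the ring and with rotations $u\mapsto e^{i\theta}u$. In particular, it maps $X_1$ into $X_1$. The first two are

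$$
F_1=f_0,\qquad F_2=\tilde f_0+(f'h_1)_0,\qquad\text{with}\quad h_1=\sum_{n\ne0}\frac{f_n}{in}.
$$

We will not need the form of $F_3$.

Put $s_0=0$, and $s_n=\mathcal L(u^n)$ and $s_{-n}=\bar s_n$ for $n\ge1$. Then $f_n=-i(s_{n+1}-2us_n+u^2s_{n-1})$. With the notation

$$
\mathcal D_u\delta=-i(\mathcal L\delta+u^2\mathcal L\bar\delta),
$$

we have $F_1(u)=\mathcal D_uu$, which vanishes on $\ker\mathcal L$.

To compute $F_2$, use $f'(z)\delta=2i(1-z)\delta\,\mathcal Ly-i(1-z)^2\mathcal L(y'(z)\delta)$. Write $(y'h_1)(e^{i\theta}u)=\sum_n\xi_n(u)e^{in\theta}$. This gives

$$
F_2=-\rho^4(u+i\mathcal Mu+iu^2\mathcal M\bar u)+G(u)+\mathcal D_u\xi_1+2iu\,\mathcal L\xi_0, \tag{C3}
$$

$$
G(u)=-2i\sum_{n\ne0}\frac1n(s_{n+1}-2us_n+u^2s_{n-1})(s_{-n}-us_{-n-1}).
$$

Three facts simplify (C3).

1. By symmetry, $u\in X_1$ implies $\xi_1\in X_1$, and hence $\mathcal L\xi_1=0$.

2. The series for $\xi_0$ telescopes:
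$$
\xi_0=2\operatorname{Re}\sum_{n\ge1}u^{n-1}(s_{1-n}-2us_{-n}+u^2s_{-n-1})=-2\operatorname{Re}(u\bar s_1).
$$
So $\xi_0$ vanishes on $\ker\mathcal L$.

3. On $\ker\mathcal L$ we have $s_{\pm1}=0$, and $G$ begins at degree five. In its sum, $s_3\bar s_2$ has the coefficient $\frac12-\frac13$, from $n=2,-3$. The term $u|s_2|^2$ has the coefficient $-1+\frac13$, from $n=1,-3$, while the contributions of $n=\pm2$ cancel. Hence
$$
G(u)=-\tfrac i3s_3\bar s_2+\tfrac{4i}3|s_2|^2u+O(\|u\|_\infty^7).
$$

In a frame that rotates with frequency $1+g\Lambda$, Eq. (C2) becomes

$$
\dot u=\mathcal V(u)+O(\epsilon^4),\qquad\mathcal V=\epsilon F_1+\epsilon^2(F_2-i\rho^4\Lambda u)+\epsilon^3F_3. \tag{C4}
$$

For $U\in X_1$, the three facts give

$$
\mathcal V(\rho U)=\epsilon^2\rho^5\,[\mathcal N(U)+O(\rho^2)+O(\epsilon)], \tag{C5}
$$

with the same error bounds for first derivatives in $(U,m)$. Here

$$
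\mathcal N(U)=-(1+i\Lambda+i\mathcal M)U-\tfrac i3\mathcal L(U^3)\overline{\mathcal L(U^2)}+\tfrac{4i}3|\mathcal L(U^2)|^2U. \tag{C6}
$$

### The three-wave state

On $X_1$ we have $\mathcal L(U^2)=\kappa\mathcal L_2(U^2)$ and $\mathcal L(U^3)=\kappa^{-1}\mathcal L_3(U^3)$. The last term of (C6) is therefore $O(\kappa^2)$. Let $\mathcal N_0$ be the sum of the other terms, which does not depend on $\kappa$.

The nonlinear part of $\mathcal N_0$ takes values in $W=\operatorname{span}_{\mathbb C}(e_{23},e_1,e_{-10})$. Take $m=m^0$ and $U=ae_{23}+be_1+ce_{-10}$. The coefficient of $e_3$ in $U^3$ is $Z=b^3+3ac^2$. With a prime for the derivative in slow time, $U'=\mathcal N_0(U)$ reads

$$
\begin{aligned}
a'&=[-1+i(6-\sqrt3)]\,a-2iZ\bar c^2,\\
b'&=[-1+i(\sqrt3-\tfrac23)]\,b+\tfrac{2i}3Z\bar b^2,\\
c'&=[-1+i(6-\sqrt3)]\,c-2iZ\bar a\bar c .
\end{aligned}
$$

Substitution shows that

$$
U^0=e^{-5\pi i/6}e_{23}+e_1+e_{-10}
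$$

is an equilibrium.

Each intensity $n\in\{|a|^2,|b|^2,|c|^2\}$ satisfies $n'=-2n+4\operatorname{Im}(\bar ab^3\bar c^2)$. The differences between intensities thus decay at rate 2. When all three equal $n$, the phase $\Theta=\arg(\bar ab^3\bar c^2)$ and $n$ obey

$$
n'=-2n+4n^3\sin\Theta,\qquad\Theta'=6\sqrt3-20+n^2(20+12\cos\Theta).
$$

At $(n,\Theta)=(1,5\pi/6)$ the Jacobian is

$$
\begin{pmatrix}4&-2\sqrt3\\40-12\sqrt3&-6\end{pmatrix}.
$$

Its trace is $-2$ and its determinant is $80\sqrt3-96>1$, so both eigenvalues have real part $-1$. On $X_1/W$, the linearization is multiplication by $-1-i\Lambda$.

Consequently, the spectrum of $\mathcal N_0'(U^0)$ on $X_1$ lies in $\operatorname{Re}\lambda\le-1$, except for a semisimple double zero. The kernel is spanned by the symmetry directions $iU^0$ and $\partial_\phi U^0$.

Varying $m$ adds arbitrary real combinations of $iae_{23}$, $ibe_1$ and $ice_{-10}$ to $\mathcal N_0$. These include the kernel, which is complementary to the range. So the derivative of $\mathcal N_0$ with respect to $(U,m)$ is onto, and has a finite-dimensional kernel.

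We apply the implicit function theorem in $X_1\cap C^2$, where the preceding expansions also hold for small $\rho$. It first gives a zero $(U^\kappa,m^\kappa)=(U^0,m^0)+O(\kappa^2)$ of $\mathcal N$. Let $U^\perp$ be the part of $U^\kappa$ in the Fourier modes outside $W$. Projecting (C6) onto these modes shows that

$$
\|U^\perp\|_\infty\le C\kappa^2/\Lambda,\qquad C\text{ absolute}. \tag{C7}
$$

By (C5), two more applications give a choice of $m$ and a zero of $\mathcal V$,

$$
u_*=\rho\,[U^\kappa+O(\rho^2)]+O(\epsilon)\in X_1\cap C^2,
$$

which converges as $\epsilon\to0$. Its rotations and translations form a two-dimensional torus $\mathcal T$ of zeros of $\mathcal V$.

## Appendix D: Stability of the self-sustained state

We now allow perturbations in all of $X$. Spectra refer to complexifications. The linearization at $u_*$ is

$$
\mathcal A=\mathcal V'(u_*)=\epsilon\mathcal D+\epsilon^2\mathcal B+O(\epsilon^3),\qquad\mathcal D=\mathcal D_{u_*},\quad\mathcal B=F_2'(u_*)-i\rho^4\Lambda .
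$$

Let $\mathcal P$ be the Fourier projection onto $|K|\in\{2,3,13,20\}$. The sets $\{\pm2,\pm3\}$ and $2+\{\pm2,\pm3\}$ are disjoint modulo 11, so $\mathcal Pu_*^2\mathcal P=0$. It follows that

$$
X=\ker\mathcal L\oplus E,\qquad E=\{v-u_*^2\bar v:\ v\in\operatorname{ran}\mathcal P\}.
$$

The operator $\mathcal D$ vanishes on $\ker\mathcal L$, and on $E$ it acts by $v\mapsto-i\mathcal Lv$. Its eigenvalues, $0$ and $\pm i\ell_K$, are thus semisimple. The four numbers $|\ell_K|=2\kappa,3\kappa,6\kappa,1/\kappa$ are distinct for small $\kappa$.

Stability is decided by the compressions of $\mathcal B$ to these eigenspaces.

### Fast modes

The compression for the eigenvalue $-i\ell_K$ is the complex-linear part of $v\mapsto\mathcal B(v-u_*^2\bar v)$, restricted and projected to $\operatorname{span}(e_K,e_{-K})$. The compression for $+i\ell_K$ is its conjugate.

This map commutes with the combined rotation and translation that fixes $X_1$. Since $e_K$ and $e_{-K}$ lie in different subspaces $X_j$, the map is diagonal. Its entries are

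$$
\mu_K=\big\langle\bar e_K\,[\partial_uF_2\,e_K-\partial_{\bar u}F_2\,(\bar u_*^2e_K)]\big\rangle-i\rho^4\Lambda
$$

and the same expression with $K$ replaced by $-K$.

The part $\tilde f_0$ of $F_2$ contributes $-\rho^4+O(\rho^6)$ to $\mu_K$. The remaining part, $(f'h_1)_0$, is $i$ times a convergent power series. Each homogeneous term of that series is a real combination of expressions built from $u$, $\bar u$, pointwise products and two factors of $\mathcal L$. Its contribution to $\mu_K$ is therefore $ip(u_*)$, where:

- $p$ is invariant under rotations and translations;
- $p$ has real coefficients as a series in the Fourier coefficients of $u$ and their conjugates.

Expand $p=p_0+p_2+p_4+O(\|u\|_\infty^6)$ by degree. The constant $p_0$ is real. By invariance, $p_2$ is a real combination of squared moduli of Fourier coefficients, so it is real too.

The term $p_4$ is real on $W$. Indeed, the six pairwise sums of $23,1,-10$ are $46,24,13,2,-9,-20$, and they are all distinct. Every invariant quartic monomial is therefore a product of two of $|a|^2,|b|^2,|c|^2$.

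The norm of $p_4$ is at most an absolute constant times $\kappa^{-2}$. By (C7), $|\operatorname{Im}p_4(U^\kappa)|\le C/\Lambda$ with $C$ absolute. We fix $\Lambda\ge2C$. Then, for small $\rho$ and $\epsilon$,

$$
\operatorname{Re}\mu_K\le-\rho^4/4. \tag{D1}
$$

### Slow modes

The projection onto $\ker\mathcal L$ along $E$ is $\Pi\delta=\delta-\mathcal P\delta+u_*^2\overline{\mathcal P\delta}$, and $\Pi\mathcal D=0$.

Differentiate (C3) at $u_*$ in a direction $\delta\in\ker\mathcal L$. The term in $\xi_0$ contributes nothing, by fact 2. By fact 1, the derivative of $\mathcal D_u\xi_1$ is $\mathcal D(\xi_1'\delta)$, which $\Pi$ annihilates. Fact 3 then gives, on $\ker\mathcal L$,

$$
\Pi\mathcal B=\rho^4\,[\mathcal S+O(\rho^2)+O(\epsilon)],\qquad\mathcal S=(1-\mathcal P)\,\mathcal N'(U^\kappa). \tag{D2}
$$

Write $U=U^\kappa$, $\sigma_2=\kappa\mathcal L_2(U^2)$ and $\sigma_3=\kappa^{-1}\mathcal L_3(U^3)$. Then

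$$
\begin{aligned}
\mathcal N'(U)\delta={}&-(1+i\Lambda+i\mathcal M)\delta-i\bar\sigma_2\mathcal L(U^2\delta)+\tfrac{8i}3U\bar\sigma_2\mathcal L(U\delta)+\tfrac{4i}3|\sigma_2|^2\delta\\
&+\big(\tfrac{8i}3U\sigma_2-\tfrac{2i}3\sigma_3\big)\overline{\mathcal L(U\delta)} .
\end{aligned}
$$

The first line preserves every $X_j$. The second maps $X_j$ to $X_{2-j}$. It vanishes unless $j=1,2,7,8$, and these indices are sent to $1,0,6,5$. Hence $\mathcal S$ is block triangular, and its spectrum is contained in the union of the spectra of its diagonal blocks.

The block $j=1$ is $\mathcal N_0'(U^0)+O(\kappa^2)$, which was analyzed in Appendix C. For $j\ne1$, up to $O(\kappa^2)$, the block is $1-\mathcal P$ applied to

$$
-(1+i\Lambda+i\mathcal M)\delta-i\bar\chi\,\mathcal L_3\big((U^0)^2\delta\big)+\tfrac{8i}3U^0\bar\chi\,\mathcal L_3(U^0\delta),\qquad\chi=\mathcal L_2\big((U^0)^2\big).
$$

The first term has its spectrum on the line $\operatorname{Re}\lambda=-1$, and it is a scalar unless $j=10$. The second term can be nonzero only for $j=6$, and the third only for $j=2$ or $7$.

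- For $j=2$, the third term depends only on the Fourier coefficients of $\delta$ at $-20$, $2$ and $13$. These vanish on $\ker\mathcal L$.
- For $j=6$ and $j=7$, the extra term has rank one. Since $\langle(U^0)^2\bar\chi\rangle=2-12-6=-16$, its nonzero eigenvalue is $-16i$ or $128i/3$, respectively. Both are imaginary.

All these limiting blocks thus have their spectrum on $\operatorname{Re}\lambda=-1$. For small $\kappa$, the spectrum of $\mathcal S$ lies in $\operatorname{Re}\lambda\le-1/2$, apart from two eigenvalues near zero, counted with multiplicity. By (D2) and the stability of separated parts of the spectrum [19], the same holds for $\rho^{-4}\Pi\mathcal B$, with $-1/4$ in place of $-1/2$, once $\rho$ and $\epsilon$ are small.

### Persistence for all time

The parameters $\Lambda,\kappa,\rho$ are now fixed. The Riesz projections of $\mathcal A/\epsilon$ around the eigenvalues $\lambda$ of $\mathcal D$ are within $O(\epsilon)$ of those of $\mathcal D$. A similarity transformation $1+O(\epsilon)$ therefore brings $\mathcal A$ to block diagonal form [19], with blocks

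$$
\epsilon\lambda+\epsilon^2[\mathcal B_\lambda+O(\epsilon)].
$$

Each $\lambda$ is imaginary, and the compressions $\mathcal B_\lambda$ studied above converge as $\epsilon\to0$.

By symmetry, $\mathcal A$ annihilates the tangent plane of $\mathcal T$. The two eigenvalues near zero are thus exactly zero, and semisimple. Together with (D1), this gives constants $C,\nu>0$, independent of $\epsilon$, such that

$$
\|e^{t\mathcal A}-\Pi_0\|\le Ce^{-\nu\epsilon^2t}\quad(t\ge0),\qquad\|\Pi_0\|\le C. \tag{D3}
$$

Here $\Pi_0$ is the spectral projection onto the tangent plane.

Choose $T$ with $Ce^{-\nu T}\le1/2$. Consider a solution of the exact equation (C4) that starts at distance less than $\epsilon^{3/2}$ from a point of $\mathcal T$. The field $\mathcal V$ has the two symmetries and the remainder bound is uniform, so we may take this point to be $u_*$. The difference $\delta=u-u_*$ satisfies

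$$
\dot\delta=\mathcal A\delta+O(\epsilon\|\delta\|_\infty^2+\epsilon^4).
$$

As long as $\|\delta\|_\infty\le(2C+1)\epsilon^{3/2}$, the error term is $O(\epsilon^4)$. Duhamel's formula and a continuity argument give

$$
\delta(t)=e^{t\mathcal A}\delta(0)+O(\epsilon^2),\qquad0\le t\le T/\epsilon^2 .
$$

Since $u_*$ is bounded in $C^2$, the point $u_*+\Pi_0\delta(0)$ is within $O(\epsilon^3)$ of $\mathcal T$. By (D3), the distance from the solution to $\mathcal T$ at time $T/\epsilon^2$ is at most

$$
\tfrac12\epsilon^{3/2}+O(\epsilon^2)<\epsilon^{3/2}.
$$

The argument can now be repeated indefinitely. Every solution that starts in this open neighborhood of $\mathcal T$ stays within $O(\epsilon^{3/2})$ of $\mathcal T$ for all time.

Finally, return to $z=u+O(\epsilon)$ in the original frame. At any time, $z/\rho$ differs from a rotated and translated copy of $U^0$ by $O(\kappa^2)+O(\rho^2)+O(\epsilon)$. Moreover, $\dot z=iz+O(\epsilon)$ and $R/R_*-1=2\operatorname{Re}z+O(\rho^2)$. Taking $\kappa$, $\rho$ and $\epsilon$ small enough, in that order, gives (7) on every time window of one period. The changes of variables map open sets to open sets, so part (b) of Theorem 2 follows. ∎
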